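# Distance-Constrained Exploration of a Whole Ball of Known Radius with Poly(log log) Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot explores an unknown undirected, unweighted graph from a node $s$. It recognizes visited nodes, has unlimited memory, and is given a range $L$: it must always know a path of at most $L$ edges back to $s$. We ask how many edge traversals it needs to explore everything within range, that is, the whole ball $(V_L,E_L)$ of radius $L$. The known linear bounds require the range to exceed the explored radius by a constant factor. Without that margin, earlier methods cost $O(|E_L|\log L)$. We give a deterministic algorithm of cost $2|E_L|+|V_L|(\log\log L)^{O(1)}$, which reduces the overhead exponentially. For a graph of known radius $r$ and range $(1+\alpha)r$, the overhead per node is polynomial in $\log\log(1/\alpha)$. A treasure known to lie within distance $d$ can likewise be found with overhead $(\log\log d)^{O(1)}$, without going beyond distance $d$.

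Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems; G.2.2 [**Discrete Mathematics**]: Graph Theory

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Graph exploration, distance constraint, treasure hunting, synchronization

## 1. Introduction

A robot that maps an unknown graph may have to stay close to its base, for instance so that it can be recalled quickly. In the *distance-constrained* model of Duncan et al. [2006], the robot starts at a node $s$ and has a *range* $L$. At every moment, the edges it has explored must contain a path of length at most $L$ from its position to $s$. The *cost* of an exploration is the number of edge traversals.

Let $V_L$ be the set of nodes within distance $L$ of $s$, and let $E_L$ be the set of edges with an endpoint at distance less than $L$. This ball is what the robot can safely explore. In a tree, depth-first search cut off at depth $L$ does so at cost $2|E_L|$.

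In a general graph the robot may turn back at a node that seems to be at the limit of its range, and later find a shortcut that brings the node closer. It must then go there again. If it follows up each shortcut at once, it may cross the same region many times. If it settles all distances before moving outward, it must tour the known graph over and over.

Duncan et al. escape this dilemma by using spare range. With $L=(1+\alpha)r$ for a constant $\alpha>0$, they explore a graph of radius $r$ at linear cost. Their first two open problems ask what happens when such a margin disappears, first for the length of a rope and then for the depth of a treasure hunt. We show that for a known range, removing the margin altogether costs at most a power of $\log\log L$ per node.

### 1.1. Previous Work

Betke et al. [1995] introduced exploration by a robot that must return to $s$ to refuel. Awerbuch et al. [1999] and Awerbuch and Kobourov [1998] obtained nearly linear bounds for general graphs. Duncan et al. [2006] achieved $O(|E|+|V|/\alpha)$ with a rope of length $(1+\alpha)r$, and hence with that range. For range $r+1$ their bound is $O(|E|+r|V|)$.

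The closest later work is by Bouchard et al. [2021]. They find a treasure at an unknown distance $d$ at cost $O(|E_d|\log d)$, refuting a conjecture of Awerbuch et al. [1999]. Their main subroutine enlarges an explored ball from radius $f$ to radius $f+l$. It stays within radius $f+2l-1$, and its cost is linear in the size of that larger ball. Halving $l$ repeatedly explores $(V_L,E_L)$ within range at cost $O(|E_L|\log L)$. We know of no better published bound, even for a robot that is told $L$ and may leave the ball.

Devismes et al. [2025] show that no deterministic distance-constrained algorithm costs $|E|+O(|V|)$, even for constant $\alpha$. Baligacs et al. [2026] give a constant-competitive algorithm for visiting all nodes of an unknown weighted graph, in a model with no distance constraint.

### 1.2. Our Results

Our graphs are undirected and unweighted. The robot recognizes nodes and edges it has seen, and its memory and computation are free. Logarithms are to base 2.

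The main result is Theorem 5.1. Given integers $0\le r<L$, a deterministic robot of range $L$ can traverse every edge that has an endpoint within distance $r$ of $s$, at cost

$$2|E_L|+O\!\left(|V_L|\left(\log\log\frac{4L}{L-r}\right)^{18}\right).$$

Taking $r=L-1$ explores the whole ball. Taking $L=(1+\alpha)r$ replaces the factor $1/\alpha$ of Duncan et al., in the distance-constrained model, by a power of $\log\log(1/\alpha)$. We have not optimized the exponent, and the improvement is asymptotic.

The theorem also gives a treasure hunt that never goes deeper than a given bound $d$. A robot with a rope or fuel tank that has the usual constant-factor margin can carry it out. We do not improve the bound of Bouchard et al. for unknown $d$, and we make no claim about ropes of length $r+o(r)$.

Section 3 breaks the exploration into small jobs arranged in $m=O(\log L)$ layers. The jobs may run in any order, but running one too early can waste work. Section 4 proves a general scheduling theorem: such jobs can be ordered online so that little work is wasted and travel exceeds work by a factor of only $(\log m)^{O(1)}$. Section 5 combines the two parts.

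Several ingredients have precedents. Storing unfinished pieces large enough to pay for a later visit comes from Duncan et al., and reusing them across many sources comes from Bouchard et al. Running ahead at the risk of wasted work is the idea of optimistic simulation [Jefferson 1985]. Local checks arranged in a binary pattern appear in network synchronizers [Awerbuch and Peleg 1990; Ghaffari and Trygub 2023], and we index them as in Fenwick [1994]. The analysis uses ball growing [Awerbuch 1985] and a count of long nearest-neighbor moves in the spirit of Rosenkrantz et al. [1977].

## 2. Preliminaries

The graph $G$ is connected and has finite degrees, but it may be infinite. The robot sees the edges at its current node and learns where one leads by traversing it. We write $G^*$ for the explored subgraph. A node is *complete* if all its edges are in $G^*$.

In Sections 2–4, *distance* means distance in $G^*$ at the moment under discussion, unless we say otherwise. Distances never increase, so an upper bound on a distance remains valid later.

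The *slack* of a known node is $\sigma(v)=L-d_{G^*}(s,v)$. Its *true slack* is $L-d_G(s,v)$, which is at least $\sigma(v)$. Our robot enters unexplored edges only from nodes of positive slack. All known nodes then have nonnegative slack, so every walk in $G^*$ is within range.

A *layered process* consists of *jobs*, revealed online. Each job has a *layer* $\lambda\in\{0,\dots,m-1\}$ and a fixed node, its *site*. Its *weight* is $2^{J-\lfloor\lambda/2\rfloor}$, for a fixed integer $J$. Initially there is one job, in layer 0 at $s$.

A job consists of one or more *steps*, and it is *live* from its creation until its last step. A step starts and ends with the robot at the job's site. It may enlarge $G^*$, and it may create a child job in the next layer. A step has the layer, site and weight of its job. We write $h(x)$ for the weight of $x$, and measure distances between jobs or steps by their sites. We require two properties.

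- **(P1)** Every descendant of a job $x$ is within distance $4h(x)$ of $x$ from its creation on.
- **(P2)** The process ends after finitely many steps, in whatever order live jobs are chosen.

The *work* $W$ of an execution is the total weight of its steps. Its *travel* is the total length of the moves between steps. A step $x$ is *spoiled* if some later step $y$, in a smaller layer, ends within distance $5h(y)$ of $x$.

For a step $y$ that is still to come, consider the line of descent from the first job to the job of $y$. The last job on this line that already exists is live. We call it the *representative* of $y$.

## 3. Exploration as a Layered Process

### 3.1. Levels

Assume $L>4$, and let

$$J=\lceil\log L\rceil,\qquad j_0=\max\{3,\lceil\log(L-r)\rceil\}.$$

Put $\rho_J=L$, and $\rho_j=2^j$ for $j<J$. For $j_0\le j\le J$, *level* $j$ is responsible for the nodes with true slack in $(\rho_{j-1},\rho_j]$. When discussing level $j$ we write $h=2^j$, so that $\rho_{j-1}=h/2$.

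These nodes have slack more than $h/2$, so around them the robot can explore in pieces of size $\Theta(h)$. Finishing the levels one after another would take a tour of the known graph for each level, and this is the source of the logarithmic overhead. We therefore let different regions work on different levels.

### 3.2. Search Jobs and Label Jobs

Level $j$ has *search jobs* in layer $2(J-j)$ and *label jobs* in the next layer. Both have weight $h$, and there are $m=2(J-j_0+1)$ layers.

A node may receive the *label* $\ell$ at a moment when its slack is $\ell$. It receives each label at most once, and initially $s$ has label $L$. A node with label $\rho_j$ is a *source* of level $j$. The source is *current* as long as its slack equals $\rho_j$.

Each job of level $j$ holds a walk $Q$ of at most $h$ edges that starts at its site, and a set $A$ of level-$j$ sources on $Q$. The first job has $Q=(s)$ and $A=\{s\}$.

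A *sweep* of level $j$ follows a walk and runs a depth-first search from each of some designated *roots* on it. At a node $u$, the search handles each edge $(u,w)$ as follows.

1. If the edge is unexplored, the robot crosses it and comes back.
2. If $w$ has no *$j$-stamp*, the robot stamps $w$ and continues the search from $w$.

When all edges at $u$ have been handled, $u$ is *$j$-finished*. As soon as the sweep has given $h/8$ stamps, it is *cut off*. The search path from the root to the last stamped node is then stored as a *$j$-path*. Stamps and stored paths are shared by all jobs of the level. Figure 1 gives one step of a search job.

```
search step of a level-j job (Q, A)
  if this job has not yet swept Q without a cutoff
    sweep Q, with the current sources in A as roots
  else if a stored j-path has a node at distance < ρ_j − h/2
          from a current source v in A
    sweep that path, with all of its nodes as roots
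    if there was no cutoff, delete the path
  else
    create the label job (Q, A) and end this job
  return to the site
```

FIG. 1. A search step. It *uses* its roots in the first case and the source $v$ in the second.

A label job works in memory. It traces $Q$ and runs one depth-first search from each $v\in A$, entering $v$ with label $\rho_j$. From a node entered with label $\ell>h/2$, the search examines each neighbor $w$ in $G^*$. If $\sigma(w)=\ell-1$ and $w$ does not yet have label $\ell-1$, the search gives $w$ that label and enters it.

The whole trace, including backtracking, is a walk. Each step of the job generates the next $h/2$ edges of this walk, or all that remain. If $j>j_0$ and the step gives some nodes the label $h/2$, it creates a search job of level $j-1$ that holds this piece of the walk and these nodes.

### 3.3. Analysis

**LEMMA 3.1.** *The jobs form a layered process. A step of weight $h$ stays within range and costs $O(h)$, plus 2 for each newly explored edge. If $M$ stamps and labels are given in total, then $W\le25L+29M$.*

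PROOF. Stored paths and search paths have at most $h/8$ edges. Every node reached by a sweep's depth-first search is therefore at distance less than $\rho_j-h/4$ from a source that the step uses. Such a node has positive slack, and the cost bound follows.

The child of a search job has the same site as its parent. The child of a label job is within $2h$ of its parent. Summing over the levels gives (P1).

Steps that are cut off have weight 8 per stamp. In each level, at most as many steps delete a path as are cut off. A search job has two other steps. A label job that gives $t$ labels has at most $3+4t/h$ steps. Thus $W$ is at most 16 per stamp, plus 4 per label, plus $5h$ for each pair of a search job and its label job.

The first pair contributes at most $10L$ to the last term. The children of a label job with $t$ labels contribute at most $7.5h+10t$. If $j=J$, this is at most $15L+10t$. If $j<J$ and there is a child, then $t\ge h/2$, so it is at most $25t$.

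This proves the bound on $W$, which also holds for unfinished executions. Only finitely many stamps and labels are possible, so (P2) follows. □

**LEMMA 3.2.** *When the process ends, every node with true slack in $(\rho_{j-1},\rho_j]$ is $j$-finished, for $j_0\le j\le J$.*

PROOF. Between steps, each node with a $j$-stamp is $j$-finished or lies on a stored $j$-path. Suppose $v\in A$ is current when its search job ends. Then $v$ is $j$-finished. So is every node at distance less than $\rho_j-h/2$ from $v$, because a nearest exception would be stamped and hence on a stored path. Since these nodes are complete, the same holds with distance measured in $G$.

In particular, every node that a label job enters with a label above $h/2$, starting from such a source, is complete. A source that is no longer current starts an empty search.

We now use downward induction on $j$. Assume that all nodes of true slack $\rho_j$ receive label $\rho_j$, as $s$ does for $j=J$. They stay current, so the first paragraph proves the lemma for level $j$.

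Next let $w$ have true slack $\ell\in[h/2,\rho_j)$, and let $u$ precede it on a shortest path from $s$ in $G$. By downward induction on $\ell$, a label job enters $u$ with label $\ell+1$. It examines $w$ at a time when $\sigma(w)=\ell$. Thus $w$ receives label $\ell$ or already has it. The case $\ell=h/2$ is the assumption for level $j-1$. □

**LEMMA 3.3.** *If the spoiled steps of a complete execution have total weight at most $W/30$, then $W=O(L+|V_L|)$.*

PROOF. Call a step $x$ of level $j$ *premature* if it uses as a source, or labels, a node $w$ whose slack at the start of $x$ is less than its true slack. We show that such a step is spoiled.

Let $P$ be a shortest path from $s$ to $w$ in $G$. All nodes of $P$ have true slack above $\rho_{j-1}$, and above $\rho_j$ if $x$ is a search step. By Lemma 3.2, each is eventually finished by the level responsible for it. Let $u$ be the last node of $P$ for which this happens, and let $y$ be the search step in which it happens.

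The layer of $y$ is smaller than that of $x$. The path $P$ lies in $G^*$ after $y$ but not at the start of $x$, so $y$ comes later than $x$. When $y$ ends, the distances from $y$ to $u$, from $u$ to $w$, and from $w$ to $x$ are at most $2h(y)$, $h(y)$ and $2h(x)\le 2h(y)$. Hence $x$ is spoiled.

Steps that are not premature give each node at most one label. They give a $j$-stamp only to nodes with true slack in $(h/4,7h/4)$, so they give each node at most three stamps. Any step gives at most $h/2$ stamps or labels. Therefore $M\le4|V_L|+W/60$, and Lemma 3.1 completes the proof. □

## 4. Scheduling a Layered Process

In this section we consider an arbitrary layered process with $m\ge2$ layers.

Jobs pay for their steps with money that exists only in the robot's memory. Money is issued in a region only when no job of a smaller layer is nearby. Each region can issue a limited amount, so further spending forces a check of a wider region. A step can then be spoiled only if two distant regions become close, and we show that this is rare.

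Travel is controlled by a second device. A region that has been made to wait receives a reserve of money proportional to its radius. It waits again only after that reserve is spent, and this spending pays for the robot's return.

### 4.1. Banks, Cells and Groups

Let

$$D=\lceil\log m\rceil,\qquad K=2D^2,\qquad\Lambda=100D.$$

Let $B$ be the least power of two with $B\ge CD^5$, where $C\ge500$ is an absolute constant fixed in Lemma 4.6. Then $B\ge5\Lambda D$. Put $\beta=2\log B$.

**Banks.** There is one *bank* for each $b\in\{1,\dots,m-1\}$. If $2^k$ is the largest power of two dividing $b$, we call $k$ the *rank* of $b$ and put $b^-=b-2^k$ and $b^+=b+2^k$. If $b^->0$, then bank $b^-$ is the *parent* of $b$. We use three facts.

- The intervals $[b^-,b^+)$ of banks of equal rank are disjoint.
- The interval of a bank is contained in that of its parent.
- A bank $\lambda$ and its ancestors are at most $D$ banks, and their intervals $[b^-,b)$ partition $[0,\lambda)$.

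**Cells.** A *cell* is a job whose layer is divisible by $\beta$. It remains a cell after it ends. We add a dummy *top cell* at $s$, in layer $-\beta$ and with weight $2^JB$, as the parent of the first job.

A cell is *above* its proper descendants. Consecutive cells on a line of descent differ in weight by the factor $B$. The *home* of a job is the lightest cell among the job and its ancestors.

**Groups.** Each bank $b$ keeps disjoint sets of cells, called *$b$-groups*. The members of a group have the same weight $h$, which is also the weight of the group. They lie within $2\Lambda h$ of a cell called the group's *center*. Membership never changes. Each group has a *purse*, initially empty.

Each cell also has a *$b$-load*, initially zero. Groups arise in two ways.

1. A cell of layer $\lambda$ forms a singleton $b$-group, at its creation, for every bank with $b^--\beta<\lambda<b^+$.
2. Suppose a cell $c$ other than the top cell is in no $b$-group and its $b$-load reaches $Kh(c)$. Then $c$ at once *founds* groups, in $b$ and in every ancestor of $b$. In each such bank $b'$, the new group has center $c$. It consists of the existing cells of weight $h(c)$ that lie within $2\Lambda h(c)$ of $c$ and are in no $b'$-group, if there are any.

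If several cells qualify to found groups, we take them one at a time and retest after each. Note that the home of a job of layer $b\ge1$ is in a $b$-group. Also, a cell in a $b$-group is in a group of the parent bank, and the top cell is in no group.

A group is *open* or *closed*, and it starts open. The closed groups of a bank are arranged in rooted trees, in which a parent is $B$ times as heavy as its children. The *zone* of a group $u$ is the ball of radius $\Lambda Bh(u)$ around its center. A $b$-group is *clear* if its zone contains no live job of layer less than $b$.

### 4.2. The Schedule

Money is obtained by the procedure `request` of Figure 2. It draws on purses first and files *orders* for new money when they run out.

```
request(b, c, a)      // amount a from bank b, at a cell c in a b-group
  withdraw as much of a as possible from the purses of the
    b-groups that contain c or a cell above c
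  if this covers a
    grant the request
  else
    close(b, c)
    file an order (b, c, shortfall), whose delivery grants the request

close(b, c)
  if the b-group of c is open
    declare it closed, as a new tree with one node
    file an order (b, c, h(c)), to be delivered to its purse
```

FIG. 2. Obtaining money.

An order $(b,c,a)$ belongs to the tree that contains the $b$-group of $c$. Its *target* is the lightest cell above $c$ that is in no $b$-group. The target may change until the order is *placed*, and is fixed from then on.

New money must be backed by the parent bank. Filing $(b,c,a)$ therefore calls `request`$(b^-,c,a)$, and the order becomes *ready* when that request is granted. If $b^-=0$, the order is ready at once.

Orders are handled by three rules. A rule is applied only when no earlier rule in the list applies.

**Climb.** Suppose the target of an unplaced order $(b,c,a)$ has weight more than $Bh(v)$, where $v$ is the root of the order's tree. Let $c'$ be the cell above $c$ of weight $Bh(v)$. Call `close`$(b,c')$ and make $v$ a child of the $b$-group of $c'$.

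**Place.** Suppose an unplaced order $(b,c,a)$ is ready and the root of its tree is clear. Place the order at its target $t$. Add $a$ to the $b$-load of every existing cell of weight $h(t)$ within $\Lambda h(t)$ of $t$.

**Release.** Suppose a tree of bank $b$ has a clear root and all its orders are placed. Suppose also that every order of bank $b$ whose cell is a member of one of the tree's groups, or lies below such a member, is ready. Deliver the tree's orders, dissolve the tree and open its groups.

A job needs a *permit* for each step. Permits in layer 0 are free. A job $x$ of layer $\lambda\ge1$ calls `request`$(\lambda,\text{home of }x,Bh(x))$ when it is created and after each step other than its last. It holds a permit once this request is granted.

After every step the robot applies the rules until none applies. It then walks to a nearest job that holds a permit and executes one step of it. We call this schedule *Nearest Permit First* (NPF).

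Two observations follow from the definitions. An order at $c$ has amount at most $Bh(c)$, which is at most the weight of its target. Also, the cell of an order of bank $b$ has layer less than $b^+$, so its target has layer at most $b^--\beta$.

### 4.3. Analysis of the Rules

**LEMMA 4.1.**

*(a) Every member of a group in the subtree of $u$ is within $3\Lambda h(u)$ of the center of $u$.*

*(b) The zone of a closed group contains the zones of its children.*

*(c) When an order of bank $b$ is placed at $t$, no live job of layer less than $b$ is within $(\Lambda-5)h(t)$ of $t$.*

PROOF. We use induction on the weight. When Climb makes $v$ a child of $u$, their centers are within $3\Lambda h(v)+4h(u)+2\Lambda h(u)$ of each other, by way of $c$ and $c'$. Since $h(v)=h(u)/B$, parts (a) and (b) follow.

For (c), let $v$ be the root of the order's tree. Climb does not apply, so $h(t)\le Bh(v)$. The target is within $4h(t)+3\Lambda h(v)\le5Bh(v)$ of the center of $v$, and the zone of $v$ has radius $\Lambda Bh(v)$. □

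**LEMMA 4.2.** *A group is closed only when its purse is empty.*

PROOF. We maintain the following invariant for each unplaced order $(b,c,a)$. If a $b$-group contains a cell above $c$ and is heavier than the root of the order's tree, then its purse is empty.

When `request` closes a group and files orders, it has just emptied all purses at and above $c$. When Climb closes a group and files an order, the purses at and above $c'$ are empty by the invariant. In both cases the closed group has an empty purse, and the new orders satisfy the invariant. New groups have empty purses, and roots only get heavier.

It remains to consider Release. Suppose it is about to fill a group $u$ covered by the invariant for an unplaced order $o$. Then $o$ is ready, by the last condition of Release. Let $v$ be the root of the tree of $o$, and let $w$ be the root of the released tree. We have $Bh(v)\le h(u)\le h(w)$.

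By Lemma 4.1(a) and (P1), the centers of $v$ and $w$ are within $(6\Lambda+4)h(w)$ of each other. The zone of $v$ therefore lies in the zone of $w$, so $v$ is clear. But then Climb or Place applies to $o$, and Release is not applied. □

A *closure* is one period during which a group is closed. Its weight and position are the weight and center of the group.

**LEMMA 4.3.** *The closures have total weight $O(DBW)$, and only finitely many rules are applied between two steps.*

PROOF. For bank $b$, let $P_b$ be the total amount ordered, $Q_b$ the total amount requested, and $N_b$ the total weight of its groups. Let $P=\sum_bP_b$ and $N=\sum_bN_b$.

By Lemma 4.2, a group's purse is filled and emptied between any two of its closures. So the closures of bank $b$ weigh at most $N_b$ plus the amount withdrawn. The orders for shortfalls total $Q_b$ minus the amount withdrawn. Hence $P_b\le N_b+Q_b$.

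Now $Q_b$ is $B$ times the work in layer $b$, plus the amounts ordered by the children of $b$. Summing over the banks gives $P\le D(BW+N)$.

Each cell forms at most $2D+\beta=O(D)$ singleton groups. Each placed order counts toward at most one founding. Indeed, two cells that both counted it are within $2\Lambda h$ of each other, so both are in $b$-groups once either has founded one. A founding creates at most $D$ groups. Thus $N\le O(DW)+DP/K$.

Since $K=2D^2$, we obtain $P=O(DBW)$, and the closures weigh at most $P$.

The same bound holds at every moment, with $W$ replaced by the weight of the steps executed or requested so far. It bounds the number of closures, and hence the numbers of orders and rule applications. □

### 4.4. Spoiled Steps

We record how cells come close to one another, in the order of the layers rather than in order of time. Fix a cell weight $R$. The graph $H_\lambda$ has as vertices all cells of weight $R$ that are ever created. Two cells are adjacent if, at the end of some step of layer less than $\lambda$, both exist and lie within $6R$ of that step. These graphs grow with $\lambda$. We measure distances in them in *hops*.

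Consider an order of bank $b$ that is placed at a target $t$ of weight $R$.

- The order is *disturbed* by a step of layer less than $b^-$ that is executed after the placement and ends within $\Lambda R$ of $t$.
- The order is *lost* if it is not disturbed and $t$ is adjacent in $H_{b^+}$ to a cell that is more than $4D$ hops from $t$ in $H_{b^-}$.

We show that little money is lost, and that all money spent on spoiled steps can be traced to lost orders.

**LEMMA 4.4.** *Suppose an undisturbed order of bank $b$ is placed at a target $t$ of weight $R$. Every cell within $\ell\le8D$ hops of $t$ in $H_{b^-}$ exists at the time of the placement and is then within $12\ell R$ of $t$.*

PROOF. We use induction along a path from $t$. Suppose the step that defines the $\ell$th edge came after the placement. It would end within $12(\ell-1)R+6R\le\Lambda R$ of $t$ and disturb the order. So it came before, and both ends of the edge exist and are within $12R$ of each other. □

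**LEMMA 4.5.** *The lost orders have total amount $O(D^5W)$, with a constant independent of $C$.*

PROOF. No order placed at the top cell is lost. Fix any other cell weight $R$, let $N$ be the number of cells of that weight, and consider the banks of one rank.

For each such bank $b$, choose a maximal set $S_b$ of weight-$R$ targets of lost orders that are pairwise more than $4D$ hops apart in $H_{b^-}$. Consider the lost orders of bank $b$ whose targets are within $4D$ hops of one member of $S_b$. These targets are pairwise within $8D$ hops. By Lemma 4.4, the target of the last order to be placed had counted all the others in its load. That load was less than $KR$. So these orders have total amount at most $(K+1)R$.

We claim that $\sum_b|S_b|=O(D^2N)$. For a given $b$, let $n(c,\ell)$ and $n'(c,\ell)$ be the numbers of cells within $\ell$ hops of $c$ in $H_{b^-}$ and $H_{b^+}$, respectively. We call these sets the *old* and *new* balls.

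The old balls of radius $2D$ around the members of $S_b$ are disjoint. So at most $N/m$ members $t$ have $n(t,2D)\ge m$, which makes at most $N$ over all banks.

For every other member $t$, the inequality $m\le2^D$ gives an $\ell\le2D-2$ with

$$n(t,\ell+2)\le2n(t,\ell).$$

Let $q=\lfloor\log n(t,\ell)\rfloor$, and let $c$ be a neighbor of $t$ as in the definition of a lost order. There are two cases.

*Case 1:* $n'(t,\ell+2)\ge\frac54n(t,\ell+2)$. The intervals $[b^-,b^+)$ of our banks are disjoint, and $n(t,\ell+2)<m$. Each pair $(t,\ell)$ therefore falls in this case for $O(D)$ banks. This accounts for $O(D^2N)$ members.

*Case 2:* otherwise. Fewer than $n(t,\ell)/2<2^q$ cells enter the ball of radius $\ell+2$ around $t$. The old ball of radius $\ell+1$ around $c$ lay outside that ball and enters it entirely. Hence

$$n(c,\ell+1)<2^q\le n(t,\ell)\le n'(c,\ell+1).$$

The triple $(c,\ell,q)$ therefore determines $b$. It also determines $t$, because a second member with the same triple would bring its old ball of radius $\ell$, with at least $2^q$ new cells, into the ball around $t$. There are $O(D^2N)$ triples, and the claim follows.

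For one weight and one rank, the lost amount is thus $O(KD^2RN)$. There are at most $D$ ranks, and the cells other than the top cell have total weight at most $W$. □

**LEMMA 4.6.** *If $C$ is large enough, the spoiled steps have total weight at most $W/30$.*

PROOF. Regard money as divisible, and match the money of each order, unit for unit, with the money granted to its request in the parent bank. A unit spent on a step $x$ of layer $\lambda$ then determines orders $o_0,o_1,\dots$ in the banks $b_0=\lambda,\ b_1=b_0^-,\dots$. Different spent units correspond to different units of any order. We show that if $x$ is spoiled, one of the $o_i$ is lost. A step of weight $h$ costs $Bh\ge CD^5h$, so Lemma 4.5 then gives the result.

Let $o_i$ have cell $c_i$ and target $t_i$, and put $R_i=h(t_i)$. Each $o_{i+1}$ is placed before $o_i$, and $o_0$ is placed before $x$ is executed.

Money granted at a cell $c$ comes from an order at $c$, or at a member of a group that contains $c$ or a cell above $c$. The cell $c'$ of that order satisfies $h(c')\ge h(c)$ and is within $(4+4\Lambda)h(c')$ of $c$. We add up at most $D$ such distances and use $5\Lambda Dh(c_k)\le R_k$ and (P1). This gives the following fact.

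> (∗) For $i\le k$, the cell $c_i$ is within $5R_k$ of $t_k$ when $o_i$ is placed. The step $x$ is within $5R_k$ of $t_k$ when it is executed.

Let $y_0$ spoil $x$. Given $y_n$, let $i_n$ be the index $i$ for which the layer of $y_n$ lies in $[b_i^-,b_i)$. If $o_{i_n}$ is disturbed, let $y_{n+1}$ be a step that disturbs it. The indices increase, so the sequence ends at an undisturbed order $o_k$. Each $y_n$ is executed after $o_{i_n}$ is placed.

Put $R=R_k$, and let $n$ be least with $R_{i_n}\ge R$. Write $y=y_n$ and $i=i_n$. The layer of $y$ lies in $[b_k^-,b_k^+)$, and $t_k$ has layer at most $b_k^--\beta$. So $h(y)\le R/B$, and there is a cell $c$ of weight $R$ above the job of $y$.

We first show that $y$ ends within $6R$ of $t_k$. If $n=0$, this follows from (∗) and the definition of a spoiled step. Otherwise let $i'=i_{n-1}$, so that $R_{i'}\le R/B$. The step $y$ disturbs $o_{i'}$, so it ends within $(\Lambda+4)R_{i'}\le R$ of $c_{i'}$, and (∗) applies again. Since $c$ is within $4R$ of $y$, the cells $c$ and $t_k$ are equal or adjacent in $H_{b_k^+}$.

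Suppose they were within $4D$ hops in $H_{b_k^-}$. By Lemma 4.4, $c$ exists and is within $48DR$ of $t_k$ when $o_k$ is placed, and hence also when $o_i$ is placed. At that time the representative of $y$ is a live job of layer less than $b_i$, within $4R$ of $c$. By way of $c$, $t_k$ and $c_i$, its distance from $t_i$ is at most

$$4R+48DR+5R+4R_i\le(\Lambda-5)R_i.$$

This contradicts Lemma 4.1(c). So $o_k$ is lost. □

### 4.5. Travel

Suppose no rule applies. A live job without a permit is waiting for a tree, in the bank of its own layer, that contains its home. Every tree $T$ of a bank $b$ is in turn held up for one of two reasons.

- **(A)** A live job of layer less than $b$ lies in the zone of the root. By Lemma 4.1(b), this job must end before the groups of $T$ are opened.
- **(B)** An order at or below a member of a group of $T$ is not ready. It is waiting for a tree of bank $b^-$ that contains its cell. That tree must be released first.

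Otherwise one of the three rules would apply. Starting from a job without a permit, we can therefore follow a *chain* of trees with strictly decreasing banks, until we reach a job that holds a permit. In particular NPF never stalls, and by (P2) it completes the process. The chain enters each tree at a cell, which is the home of a job or the cell of an order.

**LEMMA 4.7.** *Suppose no rule applies, $z$ is live, and no job within $\tau/20$ of $z$ holds a permit. Put $\theta=\tau/(60\Lambda B)$. Then within $\tau/20$ of $z$ there is one of the following:*

*(a) a live job of weight at least $\theta/B$ whose next step comes no later than the next step of $z$;*

*(b) a set of current closures that all end before the next step of $z$, with total weight at least $\theta/B$ and with each weight in $[\theta/\max\{B,2m\},\theta]$.*

PROOF. Follow the chain from $z$, and stop as soon as one of three things happens.

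1. We meet a job of weight at least $\theta/B$, possibly $z$ itself. This gives (a).
2. We enter a tree whose root has weight more than $\theta$. The entry cell has weight at most $\theta$, since it is either the home of a job lighter than $\theta/B$ or no heavier than the previous root. So the tree has a group with weight in $(\theta/B,\theta]$ on the path from the entry to the root. Its closure gives (b).
3. The weights of the roots met so far add up to at least $\theta$. There are fewer than $m$ of them, so those of weight at least $\theta/(2m)$ add up to at least $\theta/2$. Their closures give (b).

By Lemma 4.1(a) and (P1), entering and passing through a tree with root weight $h$ takes us a distance of at most $(2\Lambda B+4)h$. Entering the last tree and reaching the chosen center adds at most $(4+3\Lambda)\theta$. We thus stay within $3\Lambda B\theta=\tau/20$ of $z$. No job in that ball holds a permit, so the chain continues until we stop. □

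**LEMMA 4.8.** *The travel of NPF is $O(D^{18}W)$.*

PROOF. For $\tau=1,2,4,\dots$, let $n_\tau$ count the moves of length at least $\tau$. The travel is at most $2\sum_\tau\tau n_\tau$, and by (P1) only $\tau\le8\cdot2^J$ matters.

Fix $\tau$, and call these moves *long*. Let $\mu$ be a long move and $x$ the step just before it. If $h(x)>\tau/100$, charge $\tau$ to $x$. Over all $\tau$, these charges total $O(W)$.

Otherwise let the *anchor* of $\mu$ be the first job of weight at most $\tau/100$ on the line of descent to $x$. Its weight exceeds $\tau/200$, and its descendants lie within $\tau/25$ of it.

Let $\mu'$ be the latest long move before $\mu$ at whose start the anchor exists and is within $\tau/2$ of the robot. If there is none, then $\mu$ is the first long move with this anchor, and we charge $\tau$ to the anchor. These charges also total $O(W)$.

If $\mu'$ exists, let $z$ be the representative of $x$ at the start of $\mu'$. It is within $\tau/25$ of the anchor. Every job within $\tau/20$ of $z$ is then at distance less than $\tau$ from the robot, and so holds no permit. Lemma 4.7 supplies a step or a set of closures, which we call the *payers* of $\mu$. They are pending at the start of $\mu'$ and over by the start of $\mu$.

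For fixed $\tau$, no payer serves two moves. Suppose one serves $\mu_1$ and a later move $\mu_2$. It is pending at the start of $\mu_2'$ and over at the start of $\mu_1$, so $\mu_2'$ precedes $\mu_1$. At the start of $\mu_1$, the anchor of $\mu_2$ therefore exists. By way of the two representatives and the payer, its distance from the robot is at most

$$\frac{\tau}{25}+\frac{\tau}{20}+\frac{\tau}{20}+\frac{2\tau}{25}<\frac{\tau}{2}.$$

This contradicts the choice of $\mu_2'$.

Each of these moves collects $\theta/B=\tau/(60\Lambda B^2)$ from its payers, taking from none more than its weight. Over all $\tau$, a step gives at most twice its weight, since the amounts form a geometric series. A closure gives for only $O(D)$ values of $\tau$, by the weight bounds in Lemma 4.7(b). By Lemma 4.3, the total collected is $O(D^2BW)$. The travel is therefore $O(\Lambda B^3D^2W)=O(D^{18}W)$. □

Lemmas 4.6 and 4.8 give the scheduling theorem.

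**THEOREM 4.9.** *NPF is a deterministic online schedule that completes every layered process with $m\ge2$ layers. If the execution has work $W$, then its spoiled steps have total weight at most $W/30$, and its travel is $O(W\log^{18}m)$.*

## 5. Exploration Within Range

**THEOREM 5.1.** *Let $G$ be an unknown connected, undirected, unweighted graph with finite degrees. Given integers $0\le r<L$, a deterministic robot of range $L$ can traverse every edge that has an endpoint within distance $r$ of $s$ in $G$, at cost*

$$2|E_L|+O\!\left(|V_L|\left(\log\log\frac{4L}{L-r}\right)^{18}\right).$$

PROOF. First run an ordinary depth-first search until $L$ nodes have been seen, and then backtrack to $s$. This stays within range. If the search ends sooner, all of $G$ is explored. Otherwise $|V_L|\ge L$.

If $L>4$, run the process of Section 3 under NPF. By Theorem 4.9 and Lemma 3.3, its work is $O(|V_L|)$. It has $m\le2\log(4L/(L-r))$ layers, so its travel is within the stated bound.

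By Lemma 3.2, every node with true slack above $2^{j_0-1}$ is now complete. If $L-r>4$, this includes all nodes within distance $r$ of $s$.

Otherwise we finish with four rounds of breadth-first search. Each round tours a spanning tree of $G^*$ and crosses, out and back, every unexplored edge at a node of positive slack. These rounds complete the nodes of true slack 4, 3, 2 and 1 in turn.

The tours cost $O(|V_L|)$. By Lemma 3.1, all remaining moves cost $O(|V_L|)$ in total, plus 2 for each newly explored edge. Every explored edge lies in $E_L$. □

**COROLLARY 5.2.** *Let $G=(V,E)$ be a finite graph as above, with known radius $r\ge1$ from $s$. Let $0<\alpha\le1$, with $\alpha r$ an integer. A robot of range $(1+\alpha)r$ can explore $G$ at cost $2|E|+O(|V|(\log\log(4/\alpha))^{18})$. In particular, range $r+1$ suffices for cost $2|E|+O(|V|(\log\log4r)^{18})$.*

### 5.1. Treasure Hunting

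**COROLLARY 5.3.** *Let $G$ be as in Theorem 5.1. Given an integer bound $d\ge1$ on the distance from $s$ to a treasure node, a deterministic robot can find the treasure at cost $O(|E_d|(\log\log4d)^{18})$ while visiting only nodes of $V_d$. For $1/d\le\gamma\le1$, the same holds with a rope of length $(1+\gamma)d$ or a fuel tank of size $2(1+\gamma)d$, at $O(1/\gamma)$ times the cost.*

PROOF. Apply Theorem 5.1 with $L=d$ and $r=d-1$, and note that $|V_d|\le|E_d|+1$.

For a rope or a tank we use the emulation of Duncan et al. [2006, Lemma 2.1]. After every $\lfloor\gamma d\rfloor$ moves, the robot goes back to $s$, either rewinding its rope or taking a shortest known path to refuel. It then returns along a shortest known path, which has length at most $d$. Each interruption costs $O(d)$ and uses only explored edges. □

## 6. Conclusion and Open Problems

A robot that knows its range can explore everything within that range with overhead polynomial in $\log\log L$. Three questions remain.

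- Is linear cost possible with no spare range? We have proved no superlinear lower bound. The exponent 18 can probably be lowered, but our schedule pays for each of its $\Theta(\log\log L)$ ranks of banks.
- Can a treasure at an unknown distance $d$ be found with overhead $(\log\log d)^{O(1)}$? Our layers are measured from the boundary of the ball, so they depend on knowing $d$.
- Our robot uses shortcuts to move sideways near the limit of its range, which a short rope would forbid. How much more does a rope of length $L$ cost than a range of $L$?
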